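# Sparsity of Gaussian Kernel Regression with ℓ¹-Regularizer without Noise Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the nonzero coefficients produced by least-square regression with an $\ell^1$-regularizer and a Gaussian kernel of fixed width, centered at $m$ independent samples. The inputs lie in a finite union of convex polytopes in $\mathbb R^n$. Their distribution has a bounded density and gives polynomially large mass to small balls. The labels are bounded and otherwise have an arbitrary conditional law, so they may be noiseless or binary. With high probability, simultaneously for all regularization parameters $0<\lambda\le1$, the exact minimizer has $O((\ell/\log \ell)^n)$ nonzero coefficients, where $\ell=\log(m/\lambda)$. A matching lower bound holds whenever the noise variance is bounded below on some cube and $\exp(-m^{c})\le\lambda\le m^{-\vartheta}$, for a small $c>0$ and any $\vartheta>1/2$. For regression functions in the range of the integral operator, a suitable $\lambda$ gives error $1/m$ up to logarithms with $O((\log m/\log\log m)^n)$ centers.

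## 1 Introduction

This paper concerns the sparsity of kernel regression with an $\ell^1$-regularizer. Its main result is a bound of optimal order for the number of Gaussian kernel functions that the algorithm uses.

Let $X\subset\mathbb R^n$ be compact, and let $\rho$ be a Borel probability measure on $X\times[-M,M]$, where $M\ge1$. Write $\rho_X$ for its marginal and $f_\rho(x)=\mathbb E(y|x)$ for its regression function. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from $\rho$. We use the kernel
$$K(x,t)=K_t(x)=\exp(-|x-t|^2).$$
Any other fixed width reduces to this one by rescaling $X$. With $f_\alpha=\sum_{i=1}^m\alpha_iK_{x_i}$, the algorithm is
$$\alpha^\lambda=\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{i=1}^m(f_\alpha(x_i)-y_i)^2+\lambda\|\alpha\|_1\Big\},\qquad f_{\mathbf z,\lambda}=f_{\alpha^\lambda}.\tag{1.1}$$
The minimizer is unique when the inputs are distinct. We study
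$$N(\lambda)=\#\{i:\alpha^\lambda_i\ne0\}.$$

The reason given in [1] for using (1.1) is that $N(\lambda)$ should be small. What is proved there is a learning rate, namely $m^{\epsilon-1/2}$ for $C^\infty$ kernels when $f_\rho$ is in the range of $L_K^2$, where $L_Kg=\int K_tg(t)\,d\rho_X(t)$. Faster rates were obtained later [2, 3]. For the nonconvex $\ell^q$ penalty with $q<1$, the paper [3] also shows that the fraction of nonzero coefficients decays polynomially.

The usual tools for $q=1$ need further hypotheses. Restricted isometry, as used in [4], fails because the functions $K_{x_i}$ are almost linearly dependent. The identity between expected support size and degrees of freedom [5] needs Gaussian noise.

The closest results concern the maximum likelihood estimator of a Gaussian mixture. Polyanskiy and Wu [6] bounded its number of atoms by $O(\log m)$ on the line. In higher dimensions, the order $(\log m/\log\log m)^n$ was obtained by Jiang [7] after randomly reweighting the likelihood, and by Han, Shen and Wu [8] for data drawn from a Gaussian mixture. Here the algorithm is not perturbed, and no model is assumed for the labels.

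We impose the following conditions on the inputs.

**Definition 1.** *The set $X$ is* polyhedral *if it is a finite union of convex polytopes with nonempty interiors.*

**Definition 2.** *The marginal $\rho_X$ is* regular *if it has a bounded Lebesgue density and satisfies condition $L_\tau$ of [1]: for some $\tau,C_\tau>0$,*
$$\rho_X(B(a,r))\ge C_\tau r^\tau\qquad(a\in X,\ 0<r\le1).\tag{1.2}$$

Necessarily $\tau\ge n$. An example is a density on $[0,1]^n$ that is bounded above and away from zero. We first state a consequence of our results for smooth targets.

**Theorem 1.** *Let $X$ be polyhedral, let $\rho_X$ be regular, and let $f_\rho=L_Kg$ with $g\in L^2_{\rho_X}$. Take $\lambda=m^{-\vartheta}$ with $\vartheta>1$. For all large $m$, with confidence $1-1/m$,*
$$N(\lambda)\le C\Big(\frac{\log m}{\log\log m}\Big)^n,\qquad \|f_{\mathbf z,\lambda}-f_\rho\|^2_{L^2_{\rho_X}}\le C\Big(\frac{\log m}{\log\log m}\Big)^n\frac{\log m}{m},$$
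*where $C$ is independent of $m$.*

## 2 Main Result

The sparsity bound needs no condition on $f_\rho$, and it holds along the regularization path. Put $d(\ell)=\ell/\log\ell$ and $c_0=1/(25n\tau)$.

**Theorem 2.** *Let $X$ be polyhedral and $\rho_X$ regular. There are constants $C$ and $m_0$, depending only on $X$, $\rho_X$ and $M$, such that for $m\ge m_0$, with confidence $1-m^{-2}$,*
$$N(\lambda)\le C\,d\big(\log(m/\lambda)\big)^n\qquad\text{for all }0<\lambda\le1.\tag{2.1}$$

This order is attained by every distribution that is noisy on some cube.

**Theorem 3.** *Suppose in addition that $\operatorname{Var}(y|x)\ge\sigma_0^2>0$ for almost every $x$ in a cube $Q\subset X$. For each $\vartheta>1/2$ there is $c>0$ such that for all large $m$, with confidence $1-m^{-2}$,*
$$N(\lambda)\ge c\,d\big(\log(m/\lambda)\big)^n\qquad\text{for all }\exp(-m^{c_0})\le\lambda\le m^{-\vartheta}.$$

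**Remark 1.** Theorem 3 fails for $\vartheta<1/2$. If $f_\rho=0$, Hoeffding's inequality and the conditions (2.2) below give $N(m^{-\vartheta})=0$ with probability tending to one.

Since (2.1) allows exponentially small $\lambda$, it also covers targets of finite smoothness. Let $\pi$ denote truncation to $[-2M,2M]$.

**Corollary 1.** *Let $X$ be polyhedral and $\rho_X$ regular. Let $f_\rho$ be the restriction of a function in the Hölder class $C^s(\mathbb R^n)$, where $s>0$. Take $j=\lceil(m/\log m)^{1/(2s+n)}\rceil$ and $\lambda=j^{-3j}$. For all large $m$, with confidence $1-1/m$,*
$$N(\lambda)\le C\Big(\frac m{\log m}\Big)^{\frac n{2s+n}},\qquad\|\pi f_{\mathbf z,\lambda}-f_\rho\|^2_{L^2_{\rho_X}}\le C\Big(\frac{\log m}m\Big)^{\frac{2s}{2s+n}}.$$

This is the classical minimax rate up to a logarithm. Exponentially small parameters have been used with a fixed Gaussian kernel in ridge regression, for example in [9]. Our error estimates use standard arguments, and the new content is the bound on $N(\lambda)$.

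We start from the optimality conditions. Set $r_i=y_i-f_{\mathbf z,\lambda}(x_i)$ and $\eta=\frac2m\sum_ir_iK_{x_i}$. The minimizer is characterized by
$$|\eta(x_l)|\le\lambda\ \text{ for all }l,\qquad \eta(x_l)=\lambda\operatorname{sgn}\alpha_l^\lambda\ \text{ if }\alpha^\lambda_l\neq0.\tag{2.2}$$
Comparison with $\alpha=0$ gives
$$\frac1m\sum_ir_i^2+\lambda\|\alpha^\lambda\|_1\le M^2.\tag{2.3}$$

If $k$ coefficients have the same sign, (2.2) makes the residual vector orthogonal to a function space of dimension $k-1$. We show that the randomness of the inputs makes this very unlikely. A label can rescale the contribution of its sample to these equations, but the direction of that contribution depends only on the input. We find about $k$ places where this direction turns independently as the input moves.

This argument needs residuals that are not too small at those places. When they are small, the labels almost determine the estimator, and a separate argument applies. The combination of a net, a small-ball estimate and a separate treatment of exceptional cases is familiar from random matrix theory [10].

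Throughout, $m$ is large, and $C,c$ are positive constants that do not depend on $m$, $\lambda$, $\ell$ or $k$.

## 3 Estimates for Gaussian Sums

Fix a closed ball $U\supset X$ centered at the origin, of radius at least one. Let $\mathcal B_R$ be the set of finite sums $\sum\gamma_lK_{t_l}$ with $t_l\in X$ and $\sum|\gamma_l|\le R$. The next three lemmas hold for all sufficiently large $\ell$. They are proved in the appendix.

**Lemma 1.** *Fix $A\ge1$. Every $f\in\mathcal B_{e^\ell}$ is within $e^{-A\ell}$, in $C(U)$, of a polynomial of degree at most $C_Ad(\ell)$. Moreover, $\mathcal B_{e^\ell}$ contains an $e^{-A\ell}$-net for this norm with at most $\exp(C_A\ell\,d(\ell)^n)$ elements.*

**Lemma 2.** *Given $A,b\ge1$, there is $A'\ge A$ with the following property. If $F=f-c$ with $f\in\mathcal B_{2e^\ell}$ and $c\in\{0,1\}$, and if $\|F\|_{C(U)}\ge e^{-A\ell}$, then*
$$\operatorname{Leb}\{x\in U:|F(x)|\le e^{-A'\ell}\}\le\ell^{-b}.$$

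**Lemma 3.** *Every $f\in\mathcal B_{e^\ell}$ satisfies $\|f-1\|_{C(U)}\ge e^{-6\ell}$.*

We also use two known inequalities. Let $P(s)=\sum_{l=1}^k\gamma_le^{\mu_ls}$ have real exponents, let $I$ be a compact interval, and let $E\subset I$ have positive measure. Then
$$\|P'\|_{C(I)}\le C_I\Big(k^2+\sum_l|\mu_l|\Big)\|P\|_{C(I)},\tag{3.1}$$
$$\|P\|_{C(I)}\le e^{|I|\max|\mu_l|}\big(C|I|/|E|\big)^{k-1}\sup_E|P|.\tag{3.2}$$
The first is due to Erdélyi [11]. The second is the Turán–Nazarov inequality [12].

For the rest of this section, fix distinct points $t_1,\dots,t_k\in X$ and put
$$\mathcal V=\operatorname{span}\{e^{2x\cdot t_l}:l\le k\},\qquad\|v\|=\|v\|_{C(X)}.$$
Each point of $X$ is the apex of a cone of fixed size contained in $X$. Applying (3.1) along its rays gives
$$\|\partial_\omega v\|\le\Lambda\|v\|,\qquad\Lambda=Ck^2\ge1,$$
for every $v\in\mathcal V$ and every unit vector $\omega$. Since $\mathcal V$ is invariant under differentiation, this estimate can be iterated. Taylor's series then yields
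$$|v(a+u)-v(a)|\le2\Lambda|u|\,\|v\|\qquad(a\in X,\ |u|\le1/\Lambda).\tag{3.3}$$

Let $N_0$ be the total number of vertices of the polytopes forming $X$, and let $c_1=\min\{1,(2\operatorname{diam}X)^{-2}\}$.

**Lemma 4.** *Let $W\subset\mathcal V$ have codimension $w$, with $(n+1)w+N_0<k$. There are $v_1,v_2\in W$ of norm at most one, a point $a\in X$ and a unit vector $\omega$ such that*
$$|v_1\partial_\omega v_2-v_2\partial_\omega v_1|(a)\ge c_1/\Lambda.$$

*Proof.* Counting linear conditions gives a nonzero $v\in W$ that vanishes at all the vertices and has $\partial_1v,\dots,\partial_nv\in W$. Normalize it so that $\|v\|=v(a_0)=1$ for some $a_0\in X$.

The point $a_0$ is not a vertex. It therefore lies in the relative interior of a face of positive dimension of one of the polytopes, possibly the polytope itself. Let $\omega$ point from $a_0$ to a vertex of that face, and set $G(s)=\log v(a_0+s\omega)$. Then $G(0)=G'(0)=0$.

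Let $s_1\le\operatorname{diam}X$ be the first positive value with $v(a_0+s_1\omega)=1/2$. By Taylor's formula, $|G''(s)|\ge(\operatorname{diam}X)^{-2}$ for some $s\in(0,s_1)$. At $a=a_0+s\omega$ we have
$$|v\,\partial_\omega^2v-(\partial_\omega v)^2|=v^2|G''|\ge c_1.$$
Take $v_1=v$ and $v_2=\partial_\omega v/\Lambda$. □

**Remark 2.** This is the only step that needs $X$ to be polyhedral. Elsewhere an interior cone condition suffices. We do not know whether Theorem 2 holds, for instance, on a ball in dimension $n\ge2$.

We can now prove the key small-ball estimate.

**Proposition 1.** *Let $k\ge2N_0+4(n+1)$ and $q=\lfloor k/(4n+4)\rfloor$, and let $V\subset\mathcal V$ have codimension one. There are disjoint balls $B(a_j,h)$, $j\le q$, with $a_j\in X$ and $h\ge ck^{-11}$, that have the following property.*

*For any linear functional $b$ on $V$ and any $\delta,\theta>0$, let $E$ be the set of $(u_1,\dots,u_q)\in\prod_jB(a_j,h)$ for which there exist real numbers $s_j$ with $|s_j|\ge\theta$ and*
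$$\Big|\sum_{j=1}^qs_jv(u_j)-b(v)\Big|\le\delta\|v\|\qquad(v\in V).\tag{3.4}$$
*Then $\operatorname{Leb}(E)\le(Ck^6\delta/\theta)^q$.*

*Proof.* We choose the points by maximizing a determinant, as in Auerbach's lemma. For $p\le q$, consider the $2p\times2p$ matrices with rows
$$(v_l(a_j))_{l\le2p},\qquad(\partial_{\omega_j}v_l(a_j))_{l\le2p},\qquad j\le p,$$
where $a_j\in X$, $|\omega_j|=1$, and the $v_l$ lie in the unit ball of $V$. Let $\Delta_p$ be the largest absolute value of their determinants, and let $\Delta_0=1$.

Take a maximizer for $\Delta_{p-1}$. The common kernel $W\subset V$ of its $2p-2$ row functionals has codimension at most $2q-1$ in $\mathcal V$, so Lemma 4 applies. Appending the point, the direction and the two functions from that lemma gives a block triangular matrix. Hence
$$\Delta_p\ge(c_1/\Lambda)\Delta_{p-1}>0.$$

Now fix a maximizer for $\Delta_q$. Each cofactor omits one row of some pair. Expanding along the other row of that pair bounds the cofactor by $2q\Lambda\Delta_{q-1}$. The entries of the inverse matrix are therefore at most $2q\Lambda^2/c_1$ in absolute value. With $\sigma=c_1/(4q^2\Lambda^2)$, it follows that for all real $\beta_j,\gamma_j$,
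$$\sup_{v\in V,\ \|v\|\le1}\Big|\sum_j\big(\beta_jv(a_j)+\gamma_j\partial_{\omega_j}v(a_j)\big)\Big|\ge\sigma\max_j\{|\beta_j|,|\gamma_j|\}.\tag{3.5}$$

Set $h=\sigma/(8q\Lambda^2)$. Then $\sigma\ge ck^{-6}$ and $h\ge ck^{-11}$. If two of the balls met, (3.3) would give $|v(a_j)-v(a_l)|\le\sigma\|v\|/2$ on $V$, contrary to (3.5). So the balls are disjoint.

Suppose that $(u_j)$ and $(u'_j)$ belong to $E$, with scalars $s_j$ and $s_j'$, and that $u'_j=u_j+\xi_j\omega_j$ for each $j$. By the mean value theorem,
$$s_j'v(u_j')-s_jv(u_j)=(s_j'-s_j)v(u_j)+s_j'\xi_j\,\partial_{\omega_j}v(\tilde u_j)$$
for some $\tilde u_j\in B(a_j,h)$.

Put $T=\max_j\{|s'_j-s_j|,|s'_j\xi_j|\}$, and sum over $j$. By (3.3), replacing $u_j$ and $\tilde u_j$ by $a_j$ on the right changes the sum by at most $4q\Lambda^2hT\|v\|=\sigma T\|v\|/2$. Thus (3.4) and (3.5) give $\sigma T\le2\delta+\sigma T/2$, and so
$$|\xi_j|\le\frac{4\delta}{\sigma\theta}\qquad(j\le q).$$

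Every section of $E$ along the $q$ directions $\omega_j$ therefore has measure at most $(4\delta/(\sigma\theta))^q$. Fubini's theorem completes the proof. □

## 4 Upper Bounds for the Number of Coefficients

Fix an integer $\ell\ge\log m$, and consider all $\lambda\ge me^{-\ell}$ together. By (2.3), both $f_{\mathbf z,\lambda}$ and $\eta/\lambda$ belong to $\mathcal B_{e^\ell}$.

We begin with the main range $\ell\le m^{c_0}$. Choose a maximal $\ell^{-12n}$-separated subset of $X$, and let $B_\nu$ be the balls of radius $\ell^{-12n}$ around its points. There are at most $m$ of them, and
$$\rho_X(B_\nu)\ge C_\tau\ell^{-12n\tau}\ge m^{-1/2}.$$

Take $A'$ from Lemma 2 with $A=40$ and $b=12n\tau+1$. Set
$$\theta=\tfrac12e^{-A'\ell},\qquad\varepsilon=\theta e^{-(24n+27)\ell}.$$
Let $\mathcal N\subset\mathcal B_{e^\ell}$ be an $\varepsilon$-net as in Lemma 1. Choose $k=\lceil C_*d(\ell)^n\rceil$ with a constant $C_*$ so large that $|\mathcal N|\le e^{k\ell}$. For large $m$ we have $k\le\ell^n$. Hence each ball supplied by Proposition 1 contains some $B_\nu$.

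We say that $g\in\mathcal N$ *fits* $B_\nu$ if
$$\rho\{(x,y):x\in B_\nu,\ |y-g(x)|\ge\theta\}<\tfrac13\rho_X(B_\nu).$$
The net and this property do not depend on the sample.

**Proposition 2.** *With confidence $1-m^{-4}$, the following holds for all $\lambda\ge me^{-\ell}$. If $f_{\mathbf z,\lambda}$ is within $\varepsilon$ of some $g\in\mathcal N$ that fits no ball, then $N(\lambda)<2k$.*

*Proof.* Call $g$ *spread* if every $B_\nu$ contains more than $k$ inputs $x_i$ with $|y_i-g(x_i)|\ge\theta$. If $g$ fits no ball, each of these counts has mean at least $\sqrt m/3$. By Chernoff's inequality, all such $g$ are spread, except with probability $m|\mathcal N|e^{-\sqrt m/24}\le m^{-5}$.

Suppose that $N(\lambda)\ge2k$. Choose a set $S$ of $k$ indices whose coefficients are nonzero and have the same sign. Put
$$V=\Big\{\sum_{l\in S}c_le^{-|x_l|^2}e^{2x\cdot x_l}:\ \sum_{l\in S}c_l=0\Big\}.$$
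For $v\in V$, condition (2.2) gives
$$\sum_ir_ie^{-|x_i|^2}v(x_i)=\frac m2\sum_{l\in S}c_l\eta(x_l)=0.$$
Replacing $f_{\mathbf z,\lambda}$ by $g$, we obtain
$$\Big|\sum_{i=1}^m(y_i-g(x_i))e^{-|x_i|^2}v(x_i)\Big|\le m\varepsilon\|v\|\qquad(v\in V).\tag{4.1}$$
This inequality no longer involves $\lambda$.

Fix $g$ and $S$. We bound the probability that $g$ is spread and (4.1) holds. Condition on the samples indexed by $S$. This fixes $V$ and the balls of Proposition 1. If $g$ is spread, there are distinct indices $i_1,\dots,i_q\notin S$ with
$$x_{i_j}\in B(a_j,h),\qquad|y_{i_j}-g(x_{i_j})|\ge\theta.$$

For each of the at most $m^q$ choices of these indices, condition also on all the other samples. Then (4.1) has the form (3.4), with a fixed functional $b$, with $\delta=m\varepsilon$, and with scalars of modulus at least $c\theta$. The remaining $q$ inputs are independent and have bounded density. The probability in question is therefore at most
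$$m^q\Big(\frac{Ck^6m\varepsilon}\theta\Big)^q\le e^{-24(n+1)\ell q}\le e^{-3k\ell}.$$
Here we used $Ck^6\le m\le e^\ell$ and $q\ge k/(8n+8)$.

There are at most $e^{k\ell}$ choices of $S$ and at most $e^{k\ell}$ choices of $g$. The total failure probability is at most $m^{-5}+e^{-k\ell}\le m^{-4}$. □

**Proposition 3.** *With confidence $1-Cm^{-3}$, the following holds for all integers $\ell\in[\log m,m^{c_0}]$ and all $\lambda\ge me^{-\ell}$. If $f_{\mathbf z,\lambda}$ is within $\varepsilon$ of some $g\in\mathcal N$ that fits a ball, then $N(\lambda)\le6$.*

*Proof.* If $g$ and $g'$ both fit $B_\nu$, then $|g-g'|\le2\theta$ on a set of $\rho_X$-measure at least $\rho_X(B_\nu)/3$. This set has Lebesgue measure greater than $\ell^{-12n\tau-1}$. Lemma 2 gives $\|g-g'\|<e^{-40\ell}$.

For each $B_\nu$ that is fitted by some member of $\mathcal N$, fix one such member $g_\nu$. The hypothesis then implies
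$$\|f_{\mathbf z,\lambda}-g_\nu\|\le2e^{-40\ell}$$
for one of these at most $m$ deterministic functions.

Suppose that $N(\lambda)\ge7$. By (2.2), some $|r_i|$ is at least $\lambda/2$, so $|y_i-g_\nu(x_i)|\ge e^{-\ell}$. Choose a set $S$ of three indices, different from $i$, whose coefficients are nonzero and have the same sign. For a unit vector $c\in\mathbb R^S$ with $\sum_lc_l=0$, write $F_c=\sum_{l\in S}c_lK_{x_l}$. As in (4.1),
$$\Big|\sum_{p=1}^m(y_p-g_\nu(x_p))F_c(x_p)\Big|\le4me^{-40\ell}\qquad\text{for all such }c.\tag{4.2}$$

Fix $\ell,\nu,i,S$, and condition on all samples except the $i$th. The vectors with $\sum_lc_l=0$ form a plane. We can therefore choose a unit vector $c$ in it, depending only on the conditioned samples, for which the terms with $p\ne i$ in (4.2) sum to zero. The event under consideration then forces
$$|F_c(x_i)|\le e^{-37\ell}.\tag{4.3}$$

Except with probability $Cm^{-3}$, the first coordinates of all the inputs are $m^{-5}$-separated. It thus suffices to treat conditionings in which the three centers have this property.

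On any line that meets $X$ and is parallel to the first axis, $e^{|x|^2}F_c(x)$ is a three-term exponential sum. Its exponents are bounded and $m^{-5}$-separated, and its largest coefficient in modulus is bounded below. Inverting the Vandermonde system for its values at $-1,0,1$ shows that one of those values has modulus at least $cm^{-10}$.

By (3.2) and Fubini's theorem, (4.3) has conditional probability at most
$$C(m^{10}e^{-37\ell})^{1/2}\le m^{-13}.$$
There are at most $m^6$ choices of $(\ell,\nu,i,S)$, and the assertion follows. □

For large $\ell$, a direct count of the points on a level set is enough.

**Proposition 4.** *Let $\ell>m^{c_0}$. With confidence $1-m^{-5}$, we have $N(\lambda)\le Cd(\ell)^n$ for all $\lambda\ge me^{-\ell}$.*

*Proof.* The centers whose coefficients have a given sign are zeros of $F=\pm\eta/\lambda-1$. Apply Lemma 3, and then Lemma 2 with $b=4/c_0$. For some constant $A''$, the set $\{|F|\le e^{-A''\ell}\}$ has $\rho_X$-measure at most $m^{-3}$.

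Approximate $F$ within $e^{-A''\ell}/2$ by Lemma 1, and rescale the approximating polynomial. The zeros of $F$ in $X$ then lie in a set $\{|p|\le1\}$ of $\rho_X$-measure at most $m^{-3}$. Here $p$ belongs to a fixed polynomial space of dimension $D\le Cd(\ell)^n$.

We use the Vapnik–Chervonenkis double sampling argument. Extend the inputs to $m^2$ independent points. If some set of the above kind contains $k'$ of the original inputs, then with conditional probability at least $1/2$ it contains none of the new ones.

By Sauer's lemma, the sets $\{|p|\le1\}$ have at most $m^{CD}$ traces on the extended sample. Under a random permutation of the indices, a given trace of size at least $k'$ falls among the first $m$ indices with probability at most $m^{-k'}$. The original event therefore has probability at most $2m^{CD-k'}$. Take $k'=\lceil CD\rceil+6$. □

*Proof of Theorem 2.* Given $\lambda$, let $\ell=\lceil\log(m/\lambda)\rceil$. If $\ell>m^2$, the assertion follows from $N(\lambda)\le m$. If $m^{c_0}<\ell\le m^2$, use Proposition 4. If $\ell\le m^{c_0}$, then $f_{\mathbf z,\lambda}$ is within $\varepsilon$ of some $g\in\mathcal N$, so Proposition 2 or Proposition 3 applies. Summed over $\ell$, the failure probabilities are at most $Cm^{-3}$. None of the constants depends on the conditional law of $y$. □

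## 5 Lower Bound and Learning Rates

Let $\Pi_j$ be the space of polynomials of degree at most $j$, and fix a cube $Q\subset X$. The following lemma is proved in the appendix.

**Lemma 5.** *With confidence $1-e^{-cm}$, the inputs have the following property. For $1\le J\le cm^{1/n}$, $0\le j\le J$ and $p\in\Pi_j$, there is $\gamma\in\mathbb R^m$ such that*
$$\|\gamma\|_1\le C^Jj!\,\|p\|_{C(Q)},\qquad\big\|f_\gamma-e^{-|x|^2}p\big\|_{C(X)}\le\frac{C^Jj!}{J!}\|p\|_{C(Q)}.$$

*Proof of Theorem 3.* Define
$$|p|_*^2=\sum_{x_i\in Q}e^{-2|x_i|^2}p(x_i)^2.$$
For $1\le j\le m^{c_0}$, partition $Q$ into equal cubes of side about $cj^{-2}$. By Markov's polynomial inequality, each $p\in\Pi_j$ satisfies $|p|\ge\frac12\|p\|_{C(Q)}$ on one of these cubes. By (1.2) and Chernoff's inequality, with confidence $1-m^{-3}$ every cube contains at least $cmj^{-2\tau}$ inputs, for all these $j$. In that case
$$\|p\|_{C(Q)}\le Cj^\tau m^{-1/2}|p|_*\qquad(p\in\Pi_j).\tag{5.1}$$
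Condition on inputs that satisfy (5.1) and Lemma 5.

Put $\beta=1-1/(2\vartheta)$ and $t=m^{-\beta/8}$. For $\lambda$ in the stated range, let
$$\ell=\log(1/\lambda),\qquad j=\lfloor\beta d(\ell)/2\rfloor,\qquad J=\lceil3d(\ell)\rceil.$$
Then $\sqrt{\log m}\le j\le m^{c_0}$, and
$$m\lambda\le\sqrt m\,e^{-\beta\ell},\qquad C^Jj!=e^{(\beta/2+o(1))\ell},\qquad J!=e^{(3+o(1))\ell}.$$

By (2.2), $|\sum_ir_if_\gamma(x_i)|\le m\lambda\|\gamma\|_1/2$ for every $\gamma$. By (2.3), $\sum_i|r_i|\le mM$. Lemma 5 and (5.1) therefore give
$$\Big|\sum_ir_ie^{-|x_i|^2}p(x_i)\Big|\le\sqrt m\,e^{-\beta\ell/3}\|p\|_{C(Q)}\le t|p|_*\qquad(p\in\Pi_j).\tag{5.2}$$

Let $D=\dim\Pi_j$ and $k=\lfloor\beta D/40\rfloor$. For a set $S$ of $k$ indices, consider the polynomials $p\in\Pi_j$ satisfying
$$\sum_iK(x_i,x_l)e^{-|x_i|^2}p(x_i)=0\qquad(l\in S).$$
They form a space of dimension $u\ge D/2$. Choose a $|\cdot|_*$-orthonormal basis $p_1,\dots,p_u$ of this space, and set
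$$A_i=e^{-|x_i|^2}(p_1(x_i),\dots,p_u(x_i))^T,\qquad Y=\sum_iy_iA_i.$$
If $\alpha^\lambda$ is supported in $S$, then (5.2) gives $|Y|\le t$.

We estimate the probability of this event by Esseen's Fourier method. We have $\sum_{x_i\in Q}A_iA_i^T=I$, and (5.1) gives $|A_i|\le m^{-2/5}$ for $x_i\in Q$. The labels are conditionally independent and bounded, with variance at least $\sigma_0^2$ on $Q$. Hence
$$|\mathbb Ee^{\mathrm i\xi\cdot Y}|\le e^{-\sigma_0^2|\xi|^2/4}\qquad(|\xi|\le m^{1/3}).$$
Averaging over $\xi\sim N(0,t^{-2}I_u)$ yields
$$\mathbb P(|Y|\le t)\le2\mathbb Ee^{-|Y|^2/(2t^2)}\le2(\sqrt2t/\sigma_0)^u+2\mathbb P(|\xi|>m^{1/3})\le m^{-\beta D/20}.$$
In the last step we used $\mathbb P(|\xi|>m^{1/3})\le2^{u/2}\exp(-m^{2/5}/4)$ and $D\le Cm^{1/25}$.

The vector $Y$ depends on $\lambda$ only through $j$. A union bound over the at most $m^k$ sets $S$, and then over $j$, gives failure probability at most $m^{-3}$. Outside this event, $N(\lambda)>k$ for every $\lambda$ in the range. Since $k\ge cd(\ell)^n$ and $\ell\le\log(m/\lambda)\le3\ell$, the theorem follows. □

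We turn to the learning rates.

**Proposition 5.** *Fix $0<\lambda\le1$, and let $\gamma\in\mathbb R^m$ depend only on the inputs. With confidence $1-2m^{-2}$,*
$$\|\pi f_{\mathbf z,\lambda}-f_\rho\|^2_{L^2_{\rho_X}}\le C\Big(\|f_\gamma-f_\rho\|_\infty^2+\lambda\|\gamma\|_1+d\big(\log(m/\lambda)\big)^n\frac{\log m}m\Big).$$

*Proof.* Write $\mathcal E$ and $\mathcal E_{\mathbf z}$ for the expected and empirical square losses. For a fixed function space of dimension $D$, the standard bound for truncated linear classes [13, Theorems 9.4, 9.5 and 11.4] states that, with confidence $1-m^{-2}$, all its members $p$ satisfy
$$\mathcal E(\pi p)-\mathcal E(f_\rho)\le2\big(\mathcal E_{\mathbf z}(\pi p)-\mathcal E_{\mathbf z}(f_\rho)\big)+\frac{CD\log m}m.$$
By Lemma 1, $f_{\mathbf z,\lambda}$ is uniformly within $1/m$ of such a space with $D\le Cd(\log(m/\lambda))^n$. So the same bound holds for $f_{\mathbf z,\lambda}$, with a larger constant.

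Next,
$$\mathcal E_{\mathbf z}(\pi f_{\mathbf z,\lambda})\le\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})\le\mathcal E_{\mathbf z}(f_\gamma)+\lambda\|\gamma\|_1.$$
Finally, Hoeffding's inequality, applied conditionally on the inputs, gives with confidence $1-m^{-2}$
$$\mathcal E_{\mathbf z}(f_\gamma)-\mathcal E_{\mathbf z}(f_\rho)\le2\|f_\gamma-f_\rho\|_\infty^2+\frac{C\log m}m.$$
Combining the three estimates proves the assertion. □

*Proof of Corollary 1.* Jackson's theorem gives $p\in\Pi_j$ within $Cj^{-s}$ of $e^{|x|^2}f_\rho$ on $X$. Lemma 5 with $J=3j$ then gives $\gamma$ with $\|f_\gamma-f_\rho\|_\infty\le Cj^{-s}$ and $\lambda\|\gamma\|_1\le1/m$. Since $d(\log(m/\lambda))\le Cj$, the claims follow from Theorem 2 and Proposition 5. □

*Proof of Theorem 1.* Theorem 2 gives $N(\lambda)\le k:=\lceil Cd(\log m)^n\rceil$.

The homogeneous part of degree $j$ of
$$e^{|x|^2}f_\rho(x)=\int e^{2x\cdot t-|t|^2}g(t)\,d\rho_X(t)$$
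is bounded on $X$ by $C^{j+1}/j!$. Apply Lemma 5 to each part of degree $j\le J=\lceil2d(\log m)\rceil$, and add the results. We obtain $\gamma$ with
$$\|\gamma\|_1\le C^J=m^{o(1)},\qquad\|f_\gamma-f_\rho\|_\infty\le C^J/J!\le1/m.$$
Proposition 5 now gives the claimed error bound for $\pi f_{\mathbf z,\lambda}$.

Sparsity lets us remove the truncation. If $\|f_{\mathbf z,\lambda}\|_{C(X)}\ge4M$, then (3.3) shows that $|f_{\mathbf z,\lambda}|\ge2M$ on a ball of radius $ck^{-2}$ centered in $X$. By (1.2), the truncated error would be at least $ck^{-2\tau}$, which is impossible for large $m$. Hence $\|f_{\mathbf z,\lambda}\|_{C(X)}<4M$, and consequently $|f_{\mathbf z,\lambda}-f_\rho|\le5|\pi f_{\mathbf z,\lambda}-f_\rho|$. □

## 6 Appendix

We prove the four remaining lemmas. Each $f\in\mathcal B_R$ extends to an entire function with
$$|f(z)|\le Re^{|\operatorname{Im}z|^2}\qquad(z\in\mathbb C^n).\tag{6.1}$$

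*Proof of Lemma 1.* Apply Cauchy's estimates, with radius $\sqrt j$, on complex lines through the origin. The Taylor remainder of order $j$ on $U$ is at most $e^\ell(C/j)^{j/2}$. For $j=\lceil4(A+2)d(\ell)\rceil$, this is at most $e^{-(A+1)\ell}$.

The Taylor polynomials lie in a ball of radius $2e^\ell$ in a normed space of dimension at most $C_Ad(\ell)^n$. By the volume estimate, this ball is covered by $\exp(C_A\ell\,d(\ell)^n)$ balls of radius $e^{-(A+1)\ell}$. For each of these that contains the Taylor polynomial of some $f\in\mathcal B_{e^\ell}$, select one such $f$. The selected functions form the required net. □

*Proof of Lemma 2.* This is a Cartan-type argument. Let $|F|$ attain its maximum on $U$ at $a$. Put $T=\sqrt\ell$, and for a real unit vector $\omega$ let
$$\psi(\zeta)=e^{-3\ell}F(a+\zeta\omega).$$
By (6.1), $|\psi|\le1$ for $|\zeta|\le T$, while $|\psi(0)|\ge e^{-(A+3)\ell}$. By Jensen's formula, the number of zeros $\zeta_1,\dots,\zeta_J$ in $|\zeta|<\sqrt T$ satisfies $J\le4(A+3)d(\ell)$.

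Divide $\psi$ by the Blaschke factors of these zeros for the disc of radius $T$. The quotient is bounded by one, has no zeros in $|\zeta|<\sqrt T$, and has modulus at least $|\psi(0)|$ at the origin. Harnack's inequality gives
$$|\psi(\zeta)|\ge e^{-3(A+3)\ell}\prod_{j=1}^J\frac{|\zeta-\zeta_j|}{2T}\qquad(|\zeta|\le\sqrt T/2).$$
For large $\ell$, this range includes $|\zeta|\le\operatorname{diam}U$.

By Cartan's lemma, $\prod_j|\zeta-\zeta_j|\ge\ell^{-(b+1)J}$ for real $\zeta$ outside a set of length $C\ell^{-b-1}$. Off that set, $|F(a+\zeta\omega)|>e^{-A'\ell}$ for a suitable $A'$. Integration in polar coordinates around $a$ finishes the proof. □

*Proof of Lemma 3.* For $0\le s\le1$, let $H(s)=e^{s^2}f(s,0,\dots,0)$. This is an exponential sum with bounded exponents, and its coefficients have total modulus at most $e^\ell$. Thus $|H^{(2j)}|\le e^\ell C^{j}$. The derivative of $e^{s^2}$ of order $2j$ is at least $(2j)!/j!\ge j^j$.

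For $j=\lceil2d(\ell)\rceil$, the function $G=e^{s^2}-H$ therefore satisfies $G^{(2j)}\ge1$ on $[0,1]$. Its finite difference of order $2j$ with step $1/(2j)$ gives $4^j\max|G|\ge(2j)^{-2j}$. Hence
$$\|f-1\|_{C(U)}\ge e^{-1}(4j)^{-2j}\ge e^{-6\ell}.\qquad\square$$

*Proof of Lemma 5.* The Remez inequality of Brudnyi and Ganzburg [14] gives, for nonzero $P\in\Pi_J$ and $\epsilon>0$,
$$\operatorname{Leb}\{x\in U:|P(x)|\le\epsilon^J\|P\|_{C(U)}\}\le4n\epsilon\operatorname{Leb}(U).$$
Fix $\epsilon$ so small that these sets have $\rho_X$-measure at most $1/2$.

For $J\le cm^{1/n}$ with $c$ small, the class of these sets has VC dimension at most a small multiple of $m$. By the Vapnik–Chervonenkis inequality, with confidence $1-e^{-cm}$ at least $m/4$ inputs lie outside each of them. The coefficients of a polynomial in $\Pi_J$ are bounded by $C^J$ times its maximum on any fixed cube or ball. Therefore
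$$\sum_\beta|P_\beta|\le\frac{C^J}m\sum_i|P(x_i)|\qquad\text{for all }P=\sum_\beta P_\beta x^\beta\in\Pi_J.\tag{6.2}$$

Given $p=\sum p_\beta x^\beta\in\Pi_j$, consider the linear functional on $\Pi_J$ that sends $x^\beta$ to $\beta!\,2^{-|\beta|}p_\beta$. By (6.2) and the Hahn–Banach theorem, there are weights $w_i$ with
$$|w_i|\le\frac{C^Jj!}m\|p\|_{C(Q)},\qquad\sum_iw_ix_i^\beta=\beta!\,2^{-|\beta|}p_\beta\quad(|\beta|\le J).$$
The Taylor polynomial of order $J$ of $\sum_iw_ie^{2x_i\cdot x}$ is then $p$, and the remainder on $X$ is at most $C^J\|w\|_1/J!$. Take $\gamma_i=e^{|x_i|^2}w_i$. □
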